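\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Aone}{$\mathcal A_1$}
\newcommand{\Atwo}{$\mathcal A_2$}
\newcommand{\soft}{\textsc{SoftPlan}}
\newcommand{\clip}{\textsc{ClipPlan}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Regret Exponents for Learning to Collaborate\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-agent MDP model of Radanovic, Devidze, Parkes and Singla, in which a learner works for $T$ episodes with a partner whose policy moves by $O(T^{-\alpha})$ per episode. Their regret bound is $O(T^{\max\{1-3\alpha/7,\,1/4\}})$, and best responding to the partner's last policy gives $O(1+T^{1-\alpha})$.

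We give a deterministic polynomial-time algorithm with regret $O(1+T^{1-3\alpha/2}\sqrt{\log T})$, which is bounded when $\alpha>2/3$. If the learner's own policy may move by only $T^{-\beta}$ per episode, where $0\le\beta\le\min\{\alpha,1\}$, a second algorithm has regret $\tO(T^{\max\{\beta,\;1-3\alpha/2,\;1-2(\alpha-\beta)\}})$. All three terms in this exponent are necessary. The first and third are necessary for every learner. The second is necessary for polynomial-time learners if learning parity with noise is hard. In smooth MDPs, the improved rates carry over to the agents' joint return.
\end{abstract}

\section{Introduction}

An assistant that shares a task with a person faces an environment that changes as the person adapts. The person's actions affect both the rewards and the states that the pair will visit. The assistant has to keep up with these changes, preferably without changing its own behavior abruptly.

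\citet{rad} model this situation by an MDP with two agents, a learner \Aone{} and a partner \Atwo. In each of $T$ episodes the agents choose stationary policies simultaneously, collect a common reward, and then see each other's choice. The only restriction on \Atwo{} is that consecutive policies differ by $\rho_2=O(T^{-\alpha})$. Their main theorem bounds the regret of \Aone{} against the best fixed policy by $O(T^{\max\{1-3\alpha/7,1/4\}})$. The algorithm is efficient and changes its policy gradually. They also show that sublinear regret is computationally hard when $\alpha=0$.

We determine the right exponent for every $\alpha>0$, both with and without a limit on how fast \Aone{} may change.

\subsection{Overview of the Approach}

If gradual change is not required, a simple rule already improves on that theorem. Best responding to the partner's previous policy has regret of order $1+\rho_2T$, the partner's total variation (Section~\ref{sec:smooth}). We know of no earlier polynomial-time guarantee that goes below this level when the partner affects the transitions.

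Earlier algorithms run an optimistic experts algorithm in each state and use the last $Q$-values as predictions \citep{rad,erez}. The prediction error then includes the learner's own movement, and these analyses use a learning rate that is at most constant. We instead solve two KL-regularized planning problems from the \emph{same} reference policy, one in the predicted model and one in the observed model. The solutions differ only because the partner moved. With learning rate $\epsilon$, the regret is roughly $(1+\rho_2T)/\epsilon+\epsilon\rho_2^2T$, so we can use the \emph{large} rate $\epsilon=\rho_2^{-1/2}$. The planning step follows \citet{neu} and \citet{moreno}, and the two-step update follows \citet{chiang} and \citet{rs}.

With so large a rate, nothing obviously prevents abrupt changes. We prevent them by replacing the rewards with optimal advantages, clipped at a small level. Clipping makes a very bad action look only mildly bad. The main technical step is to show that clipped actions still receive negligible probability, in every state and in every episode after an initial segment.

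\paragraph{Contributions.}
Write $\rho_1$ for the largest change between consecutive policies of \Aone, and let
\begin{equation}\label{eq:exponent}
e(\alpha,\beta)=\max\Big\{\beta,\ 1-\tfrac32\alpha,\ 1-2(\alpha-\beta)\Big\},
\qquad 0\le\beta\le\min\{\alpha,1\}.
\end{equation}
The table compares polynomial-time guarantees, ignoring logarithmic factors.

\begin{center}
\begin{tabular}{llll}
\hline
Algorithm & $\rho_1$ & Regret exponent & At $\alpha=1/2$\\
\hline
\citet{rad} & $O(T^{-\min\{\alpha/7,1/4\}})$ & $\max\{1-3\alpha/7,\,1/4\}$ & $11/14$\\
Best response & unrestricted & $\max\{1-\alpha,\,0\}$ & $1/2$\\
\soft{} (this paper) & unrestricted & $\max\{1-3\alpha/2,\,0\}$ & $1/4$\\
\clip{} (this paper) & $T^{-\beta}$ & $e(\alpha,\beta)$ & $1/4$ if $\beta\le1/8$\\
\hline
\end{tabular}
\end{center}

The upper bounds are in Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} shows, with no computational assumption, that the first and third terms of \eqref{eq:exponent} are necessary. In particular, \clip{} has the minimax exponent among all learners with $\rho_1\le T^{-\beta}$ whenever $\beta\ge\alpha/4$. Theorem~\ref{thm:lpn} shows that a polynomial-time learner cannot improve the second term if learning parity with noise is hard.

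\section{The Setting}

We use the model of \citet{rad}. The MDP has a finite state set $S$, finite action sets $A_1$ and $A_2$, a transition kernel, and a common reward $r(s,a,a')\in[0,1]$. It is known to \Aone. We assume $|A_1|\ge2$ and $T\ge2$.

In episode $t$, agent \Aone{} chooses a stationary, possibly stochastic policy $\pi_t$, and \Atwo{} simultaneously chooses $\nu_t$. Both policies are revealed afterwards, so $\nu_t$ may depend on $\pi_1,\dots,\pi_{t-1}$. Averaging over $a'\sim\nu(s)$ gives a reward $r_\nu(s,a)$ and a next-state distribution $P_\nu(s,a)$. We write $r_t$ and $P_t$ when $\nu=\nu_t$.

\subsection{Objective}

An episode starts from a fixed initial distribution and lasts $M$ rounds. Its return is the expected reward per round. Let $\bar V$ be the mean return over the $T$ episodes, and let \opt{} be the largest value of $\bar V$ attainable by choosing both agents' policies.

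\subsection{Policy Changes and Influence}

For policies, let $\norm{\pi-\pi'}=\max_s\norm{\pi(s)-\pi'(s)}_1$. Define
\[
\delta_t=\norm{\nu_t-\nu_{t-1}},\qquad \rho_2=\max_{t\ge2}\delta_t,\qquad \rho_1=\max_{t\ge2}\norm{\pi_t-\pi_{t-1}}.
\]
The influence $I_2\in[0,1]$ is the least number such that $\norm{P_\nu(s,a)-P_{\nu'}(s,a)}_1\le I_2\norm{\nu-\nu'}$ for all $s,a,\nu,\nu'$.

For a vector or matrix, $\norm{\cdot}_\infty$ is the largest absolute entry, and the span $\spn(\cdot)$ is the largest entry minus the smallest. Distributions $x,y$ satisfy $|\ip{x-y,h}|\le\frac12\norm{x-y}_1\spn(h)$. Hence, for $h\in\mathbb R^S$,
\begin{equation}\label{eq:drift}
\norm{r_t-r_{t-1}}_\infty\le\tfrac12\delta_t,\qquad
\norm{(P_t-P_{t-1})h}_\infty\le\tfrac12\delta_t\spn(h).
\end{equation}
A function of $s$ is also regarded as a function of $(s,a)$. Products of policies with exponentials, logarithms, and inequalities between matrices are entrywise.

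\subsection{Mixing Time and Average Rewards}

We keep the mixing assumption of \citet{rad}. There is $\gamma=e^{-1/\omega}<1$ such that the state transition matrix $K$ of every policy pair satisfies $\norm{xK-yK}_1\le\gamma\norm{x-y}_1$ for all distributions $x,y$. Put $H=1/(1-\gamma)$, so that $1\le H\le1+\omega$.

Let $d_t^\pi$ be the stationary distribution of $(s,a)$ under $(\pi,\nu_t)$. The average reward is $\eta_t(\pi)=\eta_{\nu_t}(\pi)=\ip{d_t^\pi,r_t}$. We use three standard facts, proved in Appendix~\ref{app:mdp}:
\begin{gather}
\ip{d_t^\pi,P_th-h}=0,\label{eq:flow}\\
P_t(s,a)h-P_t(s',a')h\le\gamma\spn(h)\quad\text{for } s\ne s' \text{ and } a,a'\in A_1,\label{eq:overlap}\\
\norm{d_t^\pi-d_{t-1}^\pi}_1\le HI_2\delta_t,\qquad
\norm{d_t^\pi-d_t^{\pi'}}_1\le2H\norm{\pi-\pi'}.\label{eq:stat}
\end{gather}

\emph{Polynomial time} means polynomial in the size of the MDP, $H$ and $T$. In the regret bounds for our algorithms, $O(\cdot)$ hides factors polynomial in $H$ and $\log|A_1|$, and $\tO(\cdot)$ also hides powers of $\log T$. These bounds do not depend on $|S|$ or $|A_2|$.

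\section{Smoothness and Regret}\label{sec:smooth}

\paragraph{Regret.}
The regret of \Aone{} is
\[
R(T)=\sup_\pi\sum_{t=1}^T\big[\eta_t(\pi)-\eta_t(\pi_t)\big].
\]
By \eqref{eq:drift} and \eqref{eq:stat}, every $\pi$ satisfies $|\eta_t(\pi)-\eta_{t-1}(\pi)|\le H\delta_t$. Playing a maximizer of $\eta_{t-1}$ in episode $t$ therefore gives $R(T)\le1+2H\rho_2T$. This is the best-response baseline.

\paragraph{Smoothness.}
The MDP is \emph{$(\lambda,\mu)$-smooth} if some pair $(\pi^*,\nu^*)$ that maximizes the average reward satisfies $\eta_\nu(\pi^*)\ge\lambda\,\eta_{\nu^*}(\pi^*)-\mu\,\eta_\nu(\pi)$ for all $\pi,\nu$. The following result converts regret into return.

\begin{lemma}[\citealp{rad}, Lemma 1]\label{lem:return}
In a $(\lambda,\mu)$-smooth MDP,
\[
\bar V\ge\frac{\lambda}{1+\mu}\opt-\frac{R(T)}{(1+\mu)T}-\frac{2H}{M}\Big(1+\frac{\lambda}{1+\mu}\Big).
\]
\end{lemma}

\section{Learning Algorithms}

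Fix a learning rate $\epsilon>0$. For a policy $p$ with positive entries and a matrix $Q$, define
\[
\M_pQ(s)=\frac1\epsilon\log\sum_ap(s,a)e^{\epsilon Q(s,a)},\qquad
\M_*Q(s)=\max_aQ(s,a).
\]
Either operator $\M$ satisfies $\M0=0$ and
\begin{equation}\label{eq:sandwich}
\min_a(Q-Q')(s,a)\le\M Q(s)-\M Q'(s)\le\max_a(Q-Q')(s,a).
\end{equation}
Given a reward matrix $f$ and a kernel $P_t$, consider the Bellman equation in $h\in\mathbb R^S$ and $g\in\mathbb R$, together with its \emph{advantage} $B$:
\begin{equation}\label{eq:bellman}
h+g=\M(f+P_th),\qquad B=f+P_th-h-g.
\end{equation}
By \eqref{eq:overlap} and \eqref{eq:sandwich}, the map $h\mapsto\M(f+P_th)$ is a $\gamma$-contraction in span on $\mathbb R^S$ modulo constants. So a solution exists, $h$ is unique up to a constant, and $g$ and $B$ are unique. Moreover $\M B=0$, and \eqref{eq:flow} gives
\begin{equation}\label{eq:shape}
\ip{d_t^\pi,f}=g+\ip{d_t^\pi,B}\qquad\text{for every policy }\pi.
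\end{equation}

After episode $t$, each of our algorithms forms a reward matrix $f_t$. Its \emph{planning step} is
\[
\Phi_t(p)=p\,e^{\epsilon B},\qquad\text{where $B$ is the advantage for }(\M_p,f_t,P_t).
\]
This is a policy because $\M_pB=0$. Put
\[
\theta=\frac1{|A_1|T^2},\qquad L=\log\frac1\theta>2.
\]
Both algorithms have the following form, with an integer segment length $\Gamma\ge1$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Let $\pi_1=p_1$ be the uniform policy. For $t=1,\dots,T$:
\begin{enumerate}
\item Play $\pi_t$, observe $\nu_t$, and form $P_t$ and $f_t$.
\item Compute $q_t=\Phi_t(p_t)$.
\item If $\Gamma$ divides $t$, set $p_{t+1}=(1-T^{-2})q_t+\theta$. Otherwise set $p_{t+1}=q_t$.
\item Compute $\pi_{t+1}=\Phi_t(p_{t+1})$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 3 mixes in the uniform policy, as in the fixed-share method of \citet{hw}.

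\subsection{Optimistic Soft Planning: \soft}

\soft{} is Algorithm 1 with $f_t=r_t$ and $\Gamma=1$. Its only parameter is $\epsilon$. It makes no attempt to keep $\rho_1$ small.

\subsection{Planning with Clipped Advantages: \clip}

\clip{} is given a bound $\rho>0$ with $\rho_2\le\rho$. It differs from \soft{} in two ways.

\paragraph{Clipping.}
Let $B_t^*$ be the advantage for $(\M_*,r_t,P_t)$. By \eqref{eq:shape}, replacing $r_t$ with $B_t^*$ does not change the regret; this is potential-based shaping \citep{ng}. The algorithm uses
\[
f_t=\max\{B_t^*,-\Delta\}.
\]
A planning step then has size of order $\epsilon\Delta$, which can be small even when $\epsilon$ is large.

\paragraph{Periodic mixing.}
The uniform policy is mixed in only once every $\Gamma$ episodes. Within a segment, consecutive planning steps can then be treated as one long step. The parameters satisfy
\begin{equation}\label{eq:params}
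\Gamma\le T,\qquad \zeta=5H^2\rho,\qquad \epsilon\le\frac{L}{\zeta\Gamma^2},\qquad
u=\frac{L}{\epsilon\Gamma},\qquad \Delta=21H^2u.
\end{equation}
The condition on $\epsilon$ says that $\Gamma\zeta\le u$. Thus the drift of the model within a segment is small compared with the clipping level.

\section{Theoretical Analysis}

\subsection{Stability of Bellman Equations}

Our estimates rest on a comparison principle for approximate Bellman equations.

\begin{lemma}\label{lem:span}
Suppose that, in every state $s$,
\[
\min_aP_t(s,a)h+c_-\le h(s)+g\le\max_aP_t(s,a)h+c_+.
\]
Then $c_-\le g\le c_+$ and $\spn(h)\le H(c_+-c_-)$.
\end{lemma}

It gives bounds that hold uniformly over the learning rate and the reference policy.

\begin{lemma}\label{lem:stable}
Let $(h,g,B)$ and $(h',g',B')$ solve \eqref{eq:bellman} for $(f,P_t)$ and $(f',P_{t'})$ respectively, with the same operator $\M$.
\begin{enumerate}
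\item[(a)] We have $\spn(h)\le H\spn(f)$ and $\norm{B}_\infty\le2H\spn(f)$.
\item[(b)] If $\norm{f-f'+(P_t-P_{t'})h'}_\infty\le z$, then $\norm{B-B'}_\infty\le4Hz$, and $\spn(B(s)-B'(s))\le4Hz$ in every state $s$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:mdp}.

\subsection{Properties of the Optimistic Update}

The next bound involves the changes of \Atwo{} but not those of \Aone.

\begin{lemma}\label{lem:omd}
Consider Algorithm 1. Suppose that $-\log p_t\le\Lambda$ for all $t$, where $\Lambda\ge1$, and let
\[
z_t\ge\norm{f_t-f_{t-1}}_\infty+\tfrac12H\delta_t\spn(f_{t-1}).
\]
Then, for every policy $\pi$ and every $t_0\ge2$,
\[
\sum_{t=t_0}^T\ip{d_t^\pi-d_t^{\pi_t},f_t}\le
\frac\Lambda\epsilon\Big(2+HI_2\sum_{t=2}^T\delta_t\Big)+2\epsilon H^2\sum_{t=2}^Tz_t^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:omd}.
\end{proof}

\subsection{Effects of Clipping}

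The three lemmas in this subsection concern \clip{} with parameters \eqref{eq:params}. They are proved in Appendix~\ref{app:clip}. The first says that the algorithm moves slowly.

\begin{lemma}\label{lem:slow}
We have $\rho_1\le127H^3L/\Gamma$, and $-\log p_t\le43H^3L$ for all $t$.
\end{lemma}

The second controls a sequence of planning steps. We bound the sum of their bias vectors directly, because adding up separate bounds would lose too much.

\begin{lemma}\label{lem:compose}
Let $x$ be obtained from a positive policy $p$ by $j$ successive steps $\Phi_i$, each with $|i-\tau|\le\Gamma$. If $\M_p(jf_\tau)\ge-j\kappa$ in every state, then
\[
x\le p\,\exp\big(\epsilon j\,[f_\tau+2H(\kappa+2u)]\big).
\]
\end{lemma}

We apply it twice. The first application shows that bad actions have been eliminated by the end of each segment. The second shows that they do not return during the next segment.

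\begin{lemma}\label{lem:mass}
If $t>\Gamma$ and $B_t^*(s,a)\le-\Delta$, then $\pi_t(s,a)\le2\theta$.
\end{lemma}

\subsection{Regret Bounds and Main Result}

The following bounds hold for every realized sequence $\nu_1,\dots,\nu_T$, so they cover adaptive partners.

\begin{theorem}\label{thm:soft}
For every $\epsilon>0$, \soft{} satisfies
\[
R(T)\le1+\frac L\epsilon\Big(2+HI_2\sum_{t=2}^T\delta_t\Big)+2\epsilon H^4\sum_{t=2}^T\delta_t^2.
\]
If $\rho_2\le\rho$ and $\epsilon^2=L(2+HI_2\rho T)/(2H^4\rho^2T)$, then
\[
R(T)\le1+3H^2\rho\sqrt{LT(2+HI_2\rho T)}.
\]
\end{theorem}
\begin{proof}
The first episode contributes at most $1$. Since $p_t\ge\theta$, Lemma~\ref{lem:omd} applies with $t_0=2$ and $\Lambda=L$. By \eqref{eq:drift} we may take $z_t=H\delta_t$. Substituting $\epsilon$ gives the second bound.
\end{proof}

\begin{theorem}\label{thm:clip}
If $\rho_2\le\rho$, then \clip{} with parameters \eqref{eq:params} satisfies
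\[
R(T)\le\Gamma+2H+\frac{43H^3L}{\epsilon}(2+HI_2\rho T)+50\,\epsilon H^6\rho^2T.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

Choosing the parameters gives the main result.

\begin{theorem}\label{thm:main}
Suppose that $\rho_2=O(T^{-\alpha})$ with $\alpha>0$. The following guarantees are attained deterministically and in polynomial time.
\begin{enumerate}
\item[(a)] \soft{} has $R(T)=O\big(1+T^{1-3\alpha/2}\sqrt{\log T}\big)$.
\item[(b)] For each $0\le\beta\le\min\{\alpha,1\}$, \clip{} has $\rho_1\le T^{-\beta}$ and $R(T)=\tO(T^{e(\alpha,\beta)})$.
\end{enumerate}
If the MDP is $(\lambda,\mu)$-smooth, then also
\[
\bar V\ge\frac\lambda{1+\mu}\opt-\tO\big(T^{e(\alpha,\beta)-1}\big)-O(M^{-1}),
\]
where we take $\beta=0$ for \soft.
\end{theorem}
\begin{proof}
For (a), tune $\epsilon$ as in Theorem~\ref{thm:soft} with $\rho=T^{-\alpha}$. The constant in $\rho_2=O(\rho)$ changes the first bound of that theorem by at most a constant factor. Hence
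\[
R(T)=O\big(1+(T^{1/2-\alpha}+T^{1-3\alpha/2})\sqrt{\log T}\big).
\]
If $\alpha\le1$, then $T^{1/2-\alpha}\le T^{1-3\alpha/2}$. If $\alpha>1$, then $T^{1/2-\alpha}\sqrt{\log T}$ is bounded.

For (b), take $\rho=T^{-\alpha}\log T$, which bounds $\rho_2$ for large $T$, and set
\[
\Gamma=\lceil128H^3LT^\beta\rceil,\qquad
\epsilon=\min\Big\{\rho^{-1/2},\frac{L}{\zeta\Gamma^2}\Big\}.
\]
If $\Gamma>T$, we keep the initial policy throughout, at regret at most $T<\Gamma=\tO(T^\beta)$. Otherwise Lemma~\ref{lem:slow} gives $\rho_1\le T^{-\beta}$. Since $1/\epsilon=\tO(T^{-\alpha/2}+T^{2\beta-\alpha})$, Theorem~\ref{thm:clip} gives
\[
R(T)=\tO\Big(T^\beta+(1+T^{1-\alpha})(T^{-\alpha/2}+T^{2\beta-\alpha})+T^{1-3\alpha/2}\Big).
\]
As $2\beta-\alpha\le\beta$, this is $\tO(T^{e(\alpha,\beta)})$.

The bound on $\bar V$ follows from Lemma~\ref{lem:return}. Appendix~\ref{app:time} treats running time and rounding.
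\end{proof}

For $\alpha\le4/7$, the choice $\beta=\alpha/4$ retains the exponent $1-3\alpha/2$. The resulting bound on $\rho_1$ is smaller than the $O(T^{-\alpha/7})$ bound of \citet{rad}, so both of their guarantees improve at once. For \soft, the dependence on the mixing time also drops from $\omega^6$ to $\omega^{5/2}$. We have not optimized this dependence for \clip.

\section{Hardness Results}

\subsection{Learners That Change Gradually}

A slow learner needs time to reach a good policy, which accounts for the term $T^\beta$. The term $T^{1-2(\alpha-\beta)}$ arises when reward requires consistent actions in two states. The partner can briefly favor a pair of actions before the learner has time to respond.

\begin{theorem}\label{thm:lower}
Let $0<\sigma\le1/20$ and $0<\rho\le1$. Consider any learner, possibly randomized and computationally unbounded, that always has $\rho_1\le\sigma$.
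\begin{enumerate}
\item[(a)] In a fixed one-state MDP, some constant partner forces $\E R(T)\ge\frac18\min\{T,1/\sigma\}$.
\item[(b)] In a fixed two-state MDP with $\gamma=1/2$, some adaptive partner with $\rho_2\le\rho$ forces, on every run,
\[
R(T)\ge\frac{\rho^2K^2T}{600},\qquad
K=\Big\lfloor\min\Big\{\frac1\rho,\frac1{20\sigma},\frac T2\Big\}\Big\rfloor.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $\rho=T^{-\alpha}$ and $\sigma=T^{-\beta}$ with $0<\beta\le\min\{\alpha,1\}$. The two bounds become $\Omega(T^\beta)$ and $\Omega(T^{1-2(\alpha-\beta)})$. At $\beta=\min\{\alpha,1\}$ one of them is linear. Together with Theorem~\ref{thm:main}, this shows that sublinear regret is possible under $\rho_1\le T^{-\beta}$ exactly when $\beta<\min\{\alpha,1\}$.

\subsection{Learners That Run in Polynomial Time}

In \emph{learning parity with noise} (LPN), an algorithm receives independent samples $(c,y)$ with $c$ uniform in $\{0,1\}^n$. In the planted case, $y=\ip{c,x}\bmod2$ for a secret $x$, flipped independently with probability $1/4$. In the null case, $y$ is an independent uniform bit. We say that LPN is \emph{broken at cost $C(n)$} if an algorithm running in time $C(n)$ distinguishes the cases with advantage at least $1/C(n)$.

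The usual assumption is that polynomial cost is impossible. A stronger assumption, used for example by \citet{yz}, is that cost $2^{O(\sqrt n)}$ is impossible. For comparison, the algorithm of \citet{bkw} has cost $2^{O(n/\log n)}$.

\begin{theorem}\label{thm:lpn}
Fix $0<\alpha<2/3$ and $\psi>0$. Suppose that a possibly randomized polynomial-time learner satisfies
\[
\E R(T)\le\poly(|S|,|A_1|,|A_2|,H)\cdot T^{1-3\alpha/2-\psi}
\]
against every partner sequence that is fixed in advance and has $\rho_2\le T^{-\alpha}$. Then LPN can be broken at cost $\poly(n)$. If the guarantee holds only for MDPs with $\gamma=1/2$, then LPN can be broken at cost $2^{O(\sqrt n)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lpn}.
\end{proof}

The time restriction is essential here. One can run optimistic exponential weights \citep{rs} over a $1/(HT)$-net of all policies and sample a policy in each episode. Consecutive gains differ by at most $H\rho_2$, so the expected regret is $\tO(1+\sqrt{|S||A_1|}\,T^{1/2-\alpha})$. This standard method takes exponential time and does not change gradually.

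\section{Related Work}

\paragraph{Online MDPs.}
Running an experts algorithm in each state goes back to \citet{ekm}, whose transitions are fixed. \citet{lili} bound dynamic regret by the total variation of the rewards, which is the order of the best-response baseline. \citet{jin} allow adversarial transitions and pay for their total deviation from a fixed kernel. This deviation can be linear in $T$ even under slow drift.

\paragraph{Slowly changing agents.}
The model, the smoothness argument and the goal of gradual change are due to \citet{rad}. The first arXiv version of \citet{wei} reports an improvement on their regret bound for finite-horizon games, using optimistic gradient steps in each state. That part is absent from the published version, and we have not compared rates with it. \citet{erez} view regret in a Markov game as a weighted regret with slowly varying weights. Our summation by parts in Lemma~\ref{lem:omd} is the same device. Their bounds involve the path lengths of all players, including the learner. \citet{liu26} adapt to the opponent's nonstationarity under weaker feedback and with a different benchmark.

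\paragraph{Regularized planning.}
Average-reward planning with a conditional KL penalty is developed by \citet{neu}. The observation that successive KL-regularized steps add up appears in \citet{azar} and \citet{vieillard}. Lemma~\ref{lem:compose} uses it in a drifting model. The algorithm closest to \soft{} is Greedy MD-CURL \citep{moreno}. It combines regularized planning with uniform mixing under changing estimates of a fixed kernel, and has $\tO(\sqrt T)$ regret. We add the optimistic step with a stability bound that is uniform in $\epsilon$, and the clipping scheme that makes large learning rates compatible with gradual change.

\paragraph{Computational hardness.}
Encoding parities in changing transitions is due to \citet{abbasi}. Further hardness results for Markov games, and inefficient algorithms for revealed policies, are given by \citet{liu22}. Our reduction uses the parity encoding and hides each label in the majority of many small reward fluctuations. This is what produces the exponent $1-3\alpha/2$.

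\section{Conclusion}

For a partner that moves by $T^{-\alpha}$ and a learner that moves by $T^{-\beta}$, the optimal polynomial-time regret exponent is $e(\alpha,\beta)$, provided that LPN is hard. No such assumption is needed when $\beta\ge\alpha/4$. The optimal logarithmic factors and the optimal dependence on the mixing time remain open. So does the minimax rate of computationally unbounded gradual learners when the term $1-3\alpha/2$ dominates.

\appendix

\section{Basic MDP Properties}\label{app:mdp}

\subsection{Proof of \eqref{eq:flow}--\eqref{eq:stat}}

Equation~\eqref{eq:flow} is stationarity. For \eqref{eq:overlap}, take a policy that plays $a$ in $s$ and $a'$ in $s'$, and apply the mixing assumption to the point masses at $s$ and $s'$. This gives $\norm{P_t(s,a)-P_t(s',a')}_1\le2\gamma$.

For \eqref{eq:stat}, let $x=xK$ and $x'=x'K'$ be the stationary state distributions of two policy pairs. Then $x-x'=(x-x')K+x'(K-K')$, and so
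\[
\norm{x-x'}_1\le H\max_s\norm{K(s)-K'(s)}_1.
\]
The maximum is at most $I_2\delta_t$ in the first case and at most $\norm{\pi-\pi'}$ in the second. Passing to state-action distributions adds nothing in the first case and at most $\norm{\pi-\pi'}$ in the second. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

Let $s_+$ maximize $h$ and let $s_-$ minimize it. The upper inequality at $s_+$ gives $g\le c_+$, and the lower inequality at $s_-$ gives $g\ge c_-$. If $h$ is constant, we are done. Otherwise $s_+\ne s_-$. Subtracting the same two inequalities and using \eqref{eq:overlap} gives $\spn(h)\le\gamma\spn(h)+c_+-c_-$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

For (a), inequality \eqref{eq:sandwich} with $Q'=0$ shows that Lemma~\ref{lem:span} applies with $c_-=\min f$ and $c_+=\max f$. Hence $\spn(h)\le H\spn(f)$ and $|f-g|\le\spn(f)$. It follows that $|B|\le\spn(f)+\spn(h)\le2H\spn(f)$.

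For (b), put $D=(f+P_th)-(f'+P_{t'}h')$. By assumption, $\norm{D-P_t(h-h')}_\infty\le z$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:D}
\min_aD(s,a)\le(h-h')(s)+(g-g')\le\max_aD(s,a).
\end{equation}
Lemma~\ref{lem:span} with $c_\pm=\pm z$ gives $\spn(h-h')\le2Hz$. Therefore $\spn(D(s))\le2z+2Hz\le4Hz$. The row $B(s)-B'(s)$ equals $D(s)$ minus the middle term of \eqref{eq:D}. Its span and its largest absolute entry are thus both at most $\spn(D(s))$. \qed

\section{Proof of Lemma~\ref{lem:omd}}\label{app:omd}

If $x$ and $y=xe^X$ are probability vectors, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\KL(x\|y)=\log\E_xe^X-\E_xX\le\spn(X)^2/8.
\end{equation}

Fix $t\ge2$. Write $q_t=\Phi_t(p_t)=p_te^{\epsilon B_t}$ and $\pi_t=\Phi_{t-1}(p_t)=p_te^{\epsilon\widehat B_t}$. The two advantages come from the same operator $\M_{p_t}$. By Lemma~\ref{lem:stable}(a) and \eqref{eq:drift}, Lemma~\ref{lem:stable}(b) applies with $z=z_t$. So $\spn(B_t(s)-\widehat B_t(s))\le4Hz_t$. In every state, \eqref{eq:hoeffding} now gives
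\[
-\ip{\pi_t(s),B_t(s)}
=\frac{\KL(\pi_t(s)\|q_t(s))-\KL(\pi_t(s)\|p_t(s))}{\epsilon}
\le2\epsilon H^2z_t^2.
\]
Average this over the stationary states of $(\pi_t,\nu_t)$ and use \eqref{eq:shape}:
\begin{equation}\label{eq:onestep}
\ip{d_t^\pi-d_t^{\pi_t},f_t}=\ip{d_t^\pi-d_t^{\pi_t},B_t}\le\ip{d_t^\pi,B_t}+2\epsilon H^2z_t^2.
\end{equation}

Let $\phi_t=-\log p_t$, whose entries lie in $[0,\Lambda]$. Since $p_{t+1}\ge(1-T^{-2})q_t$, we have
\[
\epsilon B_t=\log q_t-\log p_t\le\phi_t-\phi_{t+1}+2T^{-2}.
\]
We may assume $t_0\le T$. Summation by parts and \eqref{eq:stat} give
\begin{align*}
\sum_{t=t_0}^T\ip{d_t^\pi,\phi_t-\phi_{t+1}}
&=\ip{d_{t_0}^\pi,\phi_{t_0}}-\ip{d_T^\pi,\phi_{T+1}}+\sum_{t=t_0+1}^T\ip{d_t^\pi-d_{t-1}^\pi,\phi_t}\\
&\le\Lambda+\Lambda HI_2\sum_{t=2}^T\delta_t.
\end{align*}
The terms $2T^{-2}$ sum to at most $1\le\Lambda$. Summing \eqref{eq:onestep} completes the proof. \qed

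\section{Analysis of \clip}\label{app:clip}

Lemma~\ref{lem:stable}(a) and $\M_*B_t^*=0$ give
\begin{equation}\label{eq:frange}
-2H\le B_t^*\le f_t\le0,\qquad \max_af_t(s,a)=0,\qquad \spn(f_t)\le\min\{\Delta,2H\}.
\end{equation}
By \eqref{eq:drift} and Lemma~\ref{lem:stable}(a), Lemma~\ref{lem:stable}(b) applies to $B_t^*$ and $B_{t-1}^*$ with $z=H\delta_t$. Clipping is $1$-Lipschitz, so
\begin{equation}\label{eq:fdrift}
\norm{f_t-f_{t-1}}_\infty\le4H^2\rho.
\end{equation}
The vector $h$ in any planning step has $\spn(h)\le2H^2$, by \eqref{eq:frange} and Lemma~\ref{lem:stable}(a). For such an $h$, \eqref{eq:drift} and \eqref{eq:fdrift} give
\begin{equation}\label{eq:freeze}
\norm{f_i-f_\tau+(P_i-P_\tau)h}_\infty\le|i-\tau|\,\zeta\le u
\qquad\text{whenever }|i-\tau|\le\Gamma.
\end{equation}
Since $L>2$, $T\ge2$ and $\Gamma\le T$, we also have
\begin{equation}\label{eq:tiny}
4T^{-2}\le L/\Gamma=\epsilon u.
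\end{equation}

\subsection{Proof of Lemma~\ref{lem:slow}}

In every planning step, Lemma~\ref{lem:stable}(a) and \eqref{eq:frange} give
\[
\epsilon\norm{B}_\infty\le2H\epsilon\Delta=42H^3L/\Gamma.
\]
By \eqref{eq:hoeffding} and Pinsker's inequality, $\norm{\Phi_t(p)-p}\le\epsilon\norm{B}_\infty$. For $t\ge2$, the sequence $\pi_t,p_t,q_t,p_{t+1},\pi_{t+1}$ has three links that are planning steps and one link of length at most $2T^{-2}$. For $t=1$ the first link has length zero. With \eqref{eq:tiny}, this gives $\rho_1\le127H^3L/\Gamma$.

At the start of every segment, $p_t\ge\theta$. Any other $p_t$ is obtained from such a policy by fewer than $\Gamma$ planning steps. Hence $-\log p_t\le L+42H^3L\le43H^3L$. \qed

\subsection{Proof of Lemma~\ref{lem:compose}}

Let $U$ and $G$ be the sums of the vectors $h$ and the scalars $g$ over the $j$ steps. Adding their advantages and using \eqref{eq:freeze}, we obtain
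\begin{equation}\label{eq:sum}
\frac1\epsilon\log\frac xp=jf_\tau+P_\tau U-U-G+E,\qquad\norm{E}_\infty\le ju.
\end{equation}
Every row of $x$ sums to one, so
\[
U+G=\M_p(jf_\tau+P_\tau U+E).
\]
We have $-j\kappa\le\M_p(jf_\tau)\le0$, the upper bound holding because $f_\tau\le0$. By \eqref{eq:sandwich},
\[
\min_aP_\tau(s,a)U-j(\kappa+u)\le U(s)+G\le\max_aP_\tau(s,a)U+ju.
\]
Lemma~\ref{lem:span} gives $-G\le j(\kappa+u)$ and $\spn(U)\le Hj(\kappa+2u)$. Therefore
\[
P_\tau U-U-G+E\le(H+1)j(\kappa+2u)\le2Hj(\kappa+2u).
\]
Substituting into \eqref{eq:sum} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

Write $t=\tau+j$, where $\tau$ is a positive multiple of $\Gamma$ and $1\le j\le\Gamma$.

\paragraph{The segment ending at $\tau$.}
The policy $q_\tau$ is obtained from $p=p_{\tau-\Gamma+1}\ge\theta$ by the steps $\Phi_{\tau-\Gamma+1},\dots,\Phi_\tau$. Each state has an action with $f_\tau=0$, so
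\[
\M_p(\Gamma f_\tau)\ge\epsilon^{-1}\log\theta=-\Gamma u.
\]
Lemma~\ref{lem:compose} with $\kappa=u$ gives $q_\tau\le\exp(\epsilon\Gamma[f_\tau+6Hu])$. Since $e^{-\epsilon\Gamma u}=\theta$ and $p_{\tau+1}\le q_\tau+\theta$,
\begin{equation}\label{eq:eliminated}
f_\tau(s,a)\le-7Hu\quad\Longrightarrow\quad p_{\tau+1}(s,a)\le2\theta.
\end{equation}

\paragraph{The next segment.}
In each state, the actions in \eqref{eq:eliminated} have total probability at most $2T^{-2}\le1/2$ under $p_{\tau+1}$. Using \eqref{eq:tiny},
\[
\M_{p_{\tau+1}}(jf_\tau)\ge-7jHu+\epsilon^{-1}\log(1-2T^{-2})\ge-7jHu-u\ge-8jHu.
\]
No mixing occurs in episodes $\tau+1,\dots,t-1$. Thus $\pi_t=\Phi_{t-1}(p_t)$ is obtained from $p_{\tau+1}$ by exactly $j$ planning steps, with indices between $\tau$ and $\tau+\Gamma-1$. Lemma~\ref{lem:compose} with $\kappa=8Hu$ gives
\begin{equation}\label{eq:stay}
\pi_t\le p_{\tau+1}\exp\big(\epsilon j\,[f_\tau+20H^2u]\big).
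\end{equation}

Now suppose that $B_t^*(s,a)\le-\Delta$. Then $f_t(s,a)=-21H^2u$. By \eqref{eq:fdrift} and $\Gamma\zeta\le u$, we have $f_\tau(s,a)\le-20H^2u$. Inequalities \eqref{eq:stay} and \eqref{eq:eliminated} give $\pi_t(s,a)\le p_{\tau+1}(s,a)\le2\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:clip}}

The first $\Gamma$ episodes contribute at most $\Gamma$. For $t>\Gamma$, equation~\eqref{eq:shape} and $B_t^*\le f_t$ give
\[
\eta_t(\pi)-\eta_t(\pi_t)=\ip{d_t^\pi-d_t^{\pi_t},B_t^*}
\le\ip{d_t^\pi-d_t^{\pi_t},f_t}+\ip{d_t^{\pi_t},f_t-B_t^*}.
\]
The matrix $f_t-B_t^*$ is at most $2H$ and vanishes except at clipped actions. By Lemma~\ref{lem:mass}, the last term is at most $4HT^{-2}$, and its sum over $t$ is at most $2H$.

Apply Lemma~\ref{lem:omd} to the remaining sum, with $t_0=\Gamma+1$. Lemma~\ref{lem:slow} allows $\Lambda=43H^3L$, and \eqref{eq:frange} and \eqref{eq:fdrift} allow $z_t=5H^2\rho$. \qed

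\section{Running Time}\label{app:time}

Each episode solves at most three equations of the form \eqref{eq:bellman}. Value iteration contracts in span by the factor $\gamma$, so each further bit of accuracy costs $O(H)$ iterations. It remains to check that polynomially many bits suffice.

Replacing the reference policy $p$ by $p'$ produces the same output as keeping $p$ and adding $\epsilon^{-1}\log(p'/p)$ to the reward. By Lemma~\ref{lem:stable}(b), the map $\log p\mapsto\log\Phi_t(p)$ is therefore $4H$-Lipschitz in $\norm{\cdot}_\infty$. The same lemma shows that $\log\Phi_t(p)$ is $4H\epsilon$-Lipschitz in $f_t$. Clipping is $1$-Lipschitz, and so is the mixing step in logarithmic coordinates.

Errors in the logarithms of the policies thus grow by a factor of at most $4H$ per episode. The parameters of Theorem~\ref{thm:main} have polynomially bounded logarithms. Hence polynomially many bits keep every played policy within $1/(2HT^2)$ of the exact policy for the same observed sequence $\nu_1,\nu_2,\dots$. By \eqref{eq:stat}, this adds at most $1$ to the regret. It adds at most $T^{-2}$ to $\rho_1$, which by \eqref{eq:tiny} is covered by the constant $128$ in the choice of $\Gamma$.

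\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Both agents have actions $\{0,1\}$, and the reward is $1$ exactly when their actions agree. The partner always plays an action $y$ with $\E\pi_1(y)\le1/2$. Then $\E\pi_t(y)\le1/2+(t-1)\sigma/2$, which is at most $3/4$ for at least $\min\{T,1/(2\sigma)\}$ episodes. The fixed policy $y$ earns $1$ in every episode, and the bound follows.

\paragraph{Part (b): the MDP.}
Let $S=A_1=\{0,1\}$ and $A_2=\{0,1,\bot\}$. State $0$ gives no reward. If the actions agree there, the process moves to state $1$ with probability $1/2$; in all other cases it stays. State $1$ gives reward $1$ exactly when the actions agree, and always leads to state $0$. Every transition puts mass at least $1/2$ on state $0$, so the mixing assumption holds with $\gamma=1/2$.

Suppose that in both states the partner plays $y\in\{0,1\}$ with probability $w$ and $\bot$ otherwise. The stationary probability of state $1$ is then $w\pi(0,y)/(2+w\pi(0,y))$, and so
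\begin{equation}\label{eq:product}
\eta(\pi)=\frac{w^2\,\pi(0,y)\,\pi(1,y)}{2+w\,\pi(0,y)}.
\end{equation}

\paragraph{Part (b): the partner.}
Form $\lfloor T/(2K)\rfloor\ge T/(4K)$ blocks of $2K$ episodes. In episode $i=0,\dots,2K-1$ of a block, the partner uses
\[
w_i=\frac\rho2\min\{i,2K-i\}\le\frac12.
\]
In leftover episodes it uses $w=0$. Since $w_0=0$, it can choose the block's value of $y$ after seeing the learner's policy $\pi$ in episode $i=0$. It chooses $y$ with $\pi(0,y)+\pi(1,y)\le1$. This sequence has $\rho_2\le\rho$.

Within a block, each of these two probabilities moves by at most $K\sigma\le1/20$. Their product therefore stays at most $(11/20)^2$. By \eqref{eq:product}, the learner earns at most $0.16\,w_i^2$ in episode $i$.

The policy that always plays $y$ earns $w_i^2/(2+w_i)\ge0.4\,w_i^2$. So the two constant policies earn at least $0.2\,w_i^2$ on average, whichever $y$ was chosen. Finally,
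\[
\sum_{i=0}^{2K-1}w_i^2=\frac{\rho^2(2K^3+K)}{12}\ge\frac{\rho^2K^3}{6}.
\]
Against the better constant policy, the regret is at least $\frac1{25}\cdot\frac{\rho^2K^3}{6}\cdot\frac{T}{4K}=\frac{\rho^2K^2T}{600}$. \qed

\section{Proof of Theorem~\ref{thm:lpn}}\label{app:lpn}

By increasing $\alpha$ slightly and decreasing $\psi$, we may assume that both are rational.

\paragraph{The MDP.}
Choose integers $k,b$ with $kb\ge n$. Pad vectors in $\{0,1\}^n$ with zeros and split them into $k$ blocks of $b$ bits, writing $c=(c^0,\dots,c^{k-1})$. The states are the pairs $(i,z)$ with layer $0\le i\le k$ and $z\in\{0,1\}$. Both action sets are $\{0,1\}^b$.

In state $(i,z)$ with $i<k$, the reward is zero. Actions $(a,a')$ lead to $(i+1,\,z+\ip{a,a'}\bmod2)$ with probability $\gamma$, and to $(0,0)$ otherwise. In state $(k,z)$, the reward is $1$ exactly when the first bit of $a'$ equals $z$, and the next state is $(0,0)$. Every transition puts mass at least $1-\gamma$ on $(0,0)$, so the mixing assumption holds.

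Under any policies, the last layer has stationary probability
\[
\chi=\frac{\gamma^k}{1+\gamma+\dots+\gamma^k}\ge\frac{\gamma^k}{k+1}.
\]
Call a run from $(0,0)$ through the last layer, with no early return, a \emph{pass}. The average reward is $\chi$ times the expected reward of a pass. Suppose that, in both states of the last layer, the partner plays the all-zero action with probability $(1+v_t)/2$ and the all-one action otherwise. Then
\begin{equation}\label{eq:parity}
\eta_t(\pi)=\frac\chi2\big(1+v_t\,m_t(\pi)\big),
\end{equation}
where $m_t(\pi)$ is the expectation of $(-1)^z$ at the end of a pass. It depends on $\nu_t$ only through the layers $i<k$.

\paragraph{The partner.}
Let $T\ge512$, and let $N$ be the least odd integer with $N\ge2T^\alpha$. Then $N\le4T^\alpha\le T/2$. Form $\lfloor T/(2N)\rfloor\ge T/(4N)$ phases of $2N$ episodes. Each phase uses a fresh LPN sample $(c,y)$.

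In the first $N$ episodes of the phase, $v_t=0$, and the partner's policy in each layer $i<k$ moves in equal steps to the point mass on $c^i$. In the last $N$ episodes it stays there, and $v_t=\xi_t/N$. To generate these $N$ signs $\xi_t$, draw them uniformly and negate them all if necessary, so that their sum has sign $(-1)^y$. In leftover episodes, $v_t=0$ and the other layers do not change.

This sequence can be generated before the interaction starts, and it has $\rho_2\le2/N\le T^{-\alpha}$.

\paragraph{The distinguisher.}
Run the learner against this sequence. Choose $t$ uniformly, simulate one pass under $(\pi_t,\nu_t)$, and accept if its reward is $1$. The acceptance probability is $\frac1{\chi T}\E\sum_t\eta_t(\pi_t)$.

In the null case, the signs $\xi_t$ are independent, uniform, and independent of all the vectors $c$. Thus $\xi_t$ is independent of $m_t(\pi_t)$. By \eqref{eq:parity}, the acceptance probability is exactly $1/2$.

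In the planted case, let $\pi^x$ play $x^i$ in layer $i<k$. In the second half of a phase, $m_t(\pi^x)=(-1)^{\ip{c,x}}$. Let $Z$ be the sum of the phase's signs. Then $Z=(-1)^y|Z|$, and $|Z|$ is independent of $(c,y)$. H\"older's inequality gives
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\sqrt{N/3}.
\]
Since the noise rate is $1/4$, we get $\E[(-1)^{\ip{c,x}}Z]=\frac12\E|Z|\ge\sqrt N/4$. Summing \eqref{eq:parity} over all episodes,
\[
\frac1{\chi T}\E\sum_t\eta_t(\pi^x)\ge\frac12+\frac1{32N^{3/2}}\ge\frac12+\frac{T^{-3\alpha/2}}{256}.
\]

Let $C$ be the polynomial factor in the assumed regret bound, and choose
\[
T=\max\big\{512,\ \lceil(512C/\chi)^{1/\psi}\rceil\big\}.
\]
Then $\E R(T)/(\chi T)\le T^{-3\alpha/2}/512$. The acceptance probability in the planted case is therefore at least
\[
\frac12+\frac{T^{-3\alpha/2}}{512}\ge\frac12+\frac1{512T}.
\]

\paragraph{The parameters.}
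For the first claim, take $b=1$, $k=n\ge2$ and $\gamma=1-1/n$. Then $H=n$ and $\chi\ge1/(4n+4)$, so $T$ and the running time are polynomial in $n$.

For the second claim, take $b=k=\lceil\sqrt n\rceil$ and $\gamma=1/2$. The size of the MDP and $1/\chi$ are both $2^{O(\sqrt n)}$, and hence so are $T$ and the running time. \qed

\end{document}
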